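# Global Confinement Control of Planar Double Integrators from a Distance: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar herding problem in which one leader repels non-interacting followers with damped double-integrator dynamics, while staying farther than a given distance $d$ from all of them. The leader moves in open loop, with no constraint on its speed or on the duration. For smooth decreasing repulsion laws with bounded slope and at least power-law decay, we find an explicit condition that decides the problem. If it holds, the leader can gather every bounded set of initial states into an arbitrarily small disc and then guide it slowly along any continuous curve. If it fails, a flock that starts with a common velocity always occupies at least a fixed fraction of its initial area, whatever the leader does. For the force $Az/\|z\|^{2\alpha}$ and damping $k$, the condition is $A>\kappa(\alpha)k^2d^{2\alpha}$, where $\kappa$ is explicit and changes form at $\alpha=1/2$, $2/3$ and $1$. In particular, inertia permits global gathering for $1/2<\alpha\le 1$ and small enough $d$, although gathering is impossible for single integrators in this range.

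## I. Introduction

In this work, we determine when a single repulsive leader can collect and steer a group of inertial followers in the plane without observing them and without coming close to any of them. The question arises when one capable robot must manage many simple agents, or when a source of repulsion is used to manipulate a cloud of particles. The followers do not attract one another, so any contraction of the group has to be produced by the leader.

Our starting point is the work of Elamvazhuthi, Wilson and Berman [1]. For the force $Az/\|z\|^{2\alpha}$ with $\alpha>1$, they showed that a rapidly circling leader confines followers about a slowly varying trajectory, provided that the followers start near its initial point with small velocities. Their condition is sufficient and local, and it concerns one family of leader motions. We give a condition that is necessary and sufficient among all leader motions that keep a prescribed clearance, for a class of decreasing repulsion laws (Theorem IV.6). Either every bounded flock can be gathered and guided, or no flock with nonempty interior can be gathered, however small it is. As in [1], the leader's speed is not limited and the final time is free. For power laws we also obtain the exact number of leaders required when one is not enough.

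Confinement of a continuum has been studied for first-order followers by Bressan and Zhang [2] and by Colombo and Pogodaev [3]. Bressan, Mazzola and Nguyen [4] proved a necessary condition and a different sufficient condition for global confinement in prescribed time. Both concern the singularity of the repulsion at zero distance, and their construction brings the leader close to the flock. We borrow from [2], [4] the idea of measuring a flock by its area and the device of distributing one fast leader over several positions. For first-order followers, area is governed by the divergence of the repulsive field. For second-order followers, we show that this gives the wrong threshold: arbitrarily large flocks can be gathered by fields whose divergence is positive everywhere.

Our local stabilization mechanism is alternating-gradient focusing, which is classical in accelerators and ion traps [5], [6]. Exact stability conditions are known for uniformly rotating saddles [7], [8], and optimal periodic modulation of a scalar oscillator is studied in [9]. Our necessary condition must cover arbitrary motions and the full nonlinear dynamics. For this we adapt a Riccati argument used by Osserman and Sarnak [10] and by Ballmann and Wojtkowski [11] to estimate the entropy of geodesic flows. The main new step is to show that the resulting bound can be attained globally. We do this by flattening the flock and then collecting it in a moving trap whose region of attraction contains a half-infinite strip.

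Related problems include the guidance-by-repulsion model of Ko and Zuazua [12], where controllability is proved for one evader and larger groups are treated numerically. Lama and di Bernardo [13] study how many herders are needed under local feedback rules.

## II. Problem Statement

Let $\ell(t)\in\mathbb R^2$ be the position of the leader and $x(t)\in\mathbb R^2$ that of a follower. Their dynamics are

$$\dot\ell=u,\qquad \ddot x+k\dot x=F(x-\ell),\qquad F(z)=f(\|z\|)\frac{z}{\|z\|},\tag{1}$$

where $k>0$ and the input $u$ is piecewise continuous. All followers obey the same equation with the same leader path. The model of [1] is

$$f(r)=Ar^{1-2\alpha},\qquad A,\alpha>0.\tag{2}$$

We fix a clearance $d>0$ and write

$$c=k/2,\qquad a(r)=f(r)/r,\qquad g(r)=c^2r+f(r).$$

The Jacobian $DF(z)$ is symmetric and even in $z$. Its eigenvalues are $f'(\|z\|)$ along $z$ and $a(\|z\|)$ across $z$ (see the Appendix).

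**Definition II.1.** A *flock* is a nonempty compact set $K\subset\mathbb R^4$ of initial states $(x(0),\dot x(0))$. A leader path on $[0,T]$ *keeps clearance $d$* from $K$ if $\|x(t)-\ell(t)\|>d$ for all $t\in[0,T]$ and all solutions starting in $K$. The flock is *$d$-gatherable* if, for every $\varepsilon>0$, some such path on some interval $[0,T]$ places all the positions $x(T)$ in one disc of radius $\varepsilon$.

The set $K$ may describe a continuum of followers. It may also describe the uncertainty in the initial states of any finite number of them. We consider the following repulsion laws.

**Assumption II.2.** On $[d,\infty)$, the function $f$ is $C^2$, $f>0$, $f'<0$, and $f'$ is bounded. There is $b>0$ such that $rf'(r)\le -bf(r)$ for all large $r$.

This covers (2) for $\alpha>1/2$, as well as exponential and Gaussian laws. It implies that $r^{1+b}a(r)$ is eventually nonincreasing. Hence $f(r)\to0$, and $a$ is integrable on $[d,\infty)$.

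Our objective is to show that, under Assumption II.2, gathering is decided by the following condition: *there exists $r>d$ such that*

$$c^2+f'(r)<0\qquad\text{or}\qquad \sqrt{c^2+f'(r)}+\sqrt{c^2+a(r)}<k.\tag{3}$$

The second alternative is considered only when $c^2+f'(r)\ge0$. For the law (2), the Appendix shows that (3) is equivalent to $A>\kappa(\alpha)k^2d^{2\alpha}$, where

$$\kappa(\alpha)=\begin{cases}\infty,&0<\alpha\le\frac12,\\[2pt] \dfrac1{4(2\alpha-1)},&\frac12<\alpha\le\frac23,\\[6pt] \dfrac{1-\alpha}{\alpha^2},&\frac23\le\alpha\le1,\\[6pt] 0,&\alpha\ge1.\end{cases}\tag{4}$$

For comparison, the field (2) has divergence $2(1-\alpha)a(r)$. When $\alpha\le1$, the flow of $\dot x=F(x-\ell)$ therefore never decreases the area of a flock that the leader avoids. Gathering in this range is an effect of inertia.

## III. Area Analysis

We first show that the failure of (3) prevents gathering. This part does not need Assumption II.2, so it also applies to (2) with $\alpha\le1/2$.

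**Proposition III.1.** *Let $f\ge0$ be $C^1$ on $(d,\infty)$, with $\bar a:=\sup_{r>d}\max\{a(r),f'(r)\}<\infty$. Suppose that (3) fails. Let $\Omega\subset\mathbb R^2$ be compact, and let the leader keep clearance $d$ from $\Omega\times\{v_0\}$ on $[0,T]$. Then, for each $t\in[0,T]$, the map $\Phi_t:x(0)\mapsto x(t)$ is injective on $\Omega$, and*

$$\operatorname{area}\Phi_t(\Omega')\ \ge\ \Big(1+\frac{4\bar a}{k^2}\Big)^{-1/2}\operatorname{area}\Omega'\tag{5}$$

*for every Borel set $\Omega'\subset\Omega$.*

*Proof.* Since (3) fails, $g$ is positive and nondecreasing on $(d,\infty)$. Put $\Gamma(z)=c^2z+F(z)=g(\|z\|)z/\|z\|$. If $z,\tilde z$ have norms $r,\tilde r>d$ and make an angle $\phi$, then

$$\begin{aligned}(\Gamma(z)-\Gamma(\tilde z))\cdot(z-\tilde z)&=g(r)r+g(\tilde r)\tilde r-\big(g(r)\tilde r+g(\tilde r)r\big)\cos\phi\\&\ge (g(r)-g(\tilde r))(r-\tilde r)\ \ge\ 0.\end{aligned}\tag{6}$$

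Take two followers $x,\tilde x$ with different initial positions, and set $w=e^{ct}(x-\tilde x)$. Then

$$\ddot w=e^{ct}\big[\Gamma(x-\ell)-\Gamma(\tilde x-\ell)\big],\qquad \dot w(0)=cw(0).$$

By (6), the derivative of $w\cdot\dot w$ is nonnegative. Thus $w\cdot\dot w\ge c\|w(0)\|^2>0$, and $w$ never vanishes. This proves injectivity.

The clearance is strict, so $\Phi_t$ is $C^1$ near $\Omega$. Along one follower, define

$$J=e^{ct}D\Phi_t,\qquad Q=c^2I+DF(x-\ell).$$

The variational equation is $\ddot J=QJ$, with $J(0)=I$ and $\dot J(0)=cI$. Let $\bar c=\sqrt{c^2+\bar a}$. The hypotheses give

$$0\le Q\le\bar c^{\,2}I,\qquad \operatorname{tr}Q^{1/2}\ge k.$$

For each vector $v\ne0$, the quantity $Jv\cdot\dot Jv$ is initially positive and has derivative $\|\dot Jv\|^2+Jv\cdot QJv\ge0$. Hence it stays positive, and $J$ is invertible. The matrix $J^T\dot J-\dot J^TJ$ is constant and initially zero. It follows that $S=\dot JJ^{-1}$ is symmetric and positive definite. It satisfies

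$$\dot S=Q-S^2,\qquad S(0)=cI.$$

Its largest eigenvalue $s$ is locally Lipschitz and obeys $\dot s\le\bar c^{\,2}-s^2$ almost everywhere. Therefore $S\le\bar cI$.

Expanding the squared Frobenius norm of $S^{1/2}-S^{-1/2}Q^{1/2}$ gives

$$\operatorname{tr}S+\operatorname{tr}(S^{-1}Q)\ \ge\ 2\operatorname{tr}Q^{1/2}\ \ge\ 2k.\tag{7}$$

The derivatives of $\log\det J$ and $\log\det S$ are $\operatorname{tr}S$ and $\operatorname{tr}(S^{-1}Q)-\operatorname{tr}S$, respectively. Hence (7) yields

$$\frac{d}{dt}\log\big(\det J\,\sqrt{\det S}\big)\ge k.$$

Since $\sqrt{\det S(0)}=c$ and $\sqrt{\det S}\le\bar c$, we obtain $\det D\Phi_t=e^{-kt}\det J\ge c/\bar c$. The change of variables formula now gives (5). ∎

Under Assumption II.2, and for every law (2), we have $\bar a=a(d)$. The estimate also rules out partial gathering. If the followers are initially uniform on $\Omega$, the fraction of them in any disc of radius $\varepsilon$ is $O(\varepsilon^2)$, uniformly in time and in the leader path.

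## IV. Averaging Analysis

We now construct leader inputs when (3) holds. The construction has three stages: the leader flattens the flock onto a line, sweeps along that line to collect it, and guides the resulting cluster.

Assumption II.2 is in force throughout the construction. The values of $F$ on $\|z\|<d$ are irrelevant to paths that keep clearance $d$, so we redefine $F(z)=a(d)z$ there. Then $F$ is globally Lipschitz and bounded by $f(d)$. We write $e_1,e_2$ for the coordinate vectors.

An *averaged input* on $[0,T]$ consists of piecewise continuous *posts* $q_1(t),q_2(t)\in\mathbb R^2$ and weights $\theta_1(t),\theta_2(t)\ge0$ with $\theta_1+\theta_2\le1$. It defines the averaged system

$$\ddot x+k\dot x=\theta_1F(x-q_1)+\theta_2F(x-q_2).\tag{8}$$

Let $\mathcal C(t)$ be the convex hull of the positions at time $t$ of the solutions of (8) that start in $K$. We call the input *safe for $K$* if $\inf_{i,t}\operatorname{dist}(q_i(t),\mathcal C(t))>d$. The first lemma is the approximation procedure of [2], [4], with the clearance taken into account.

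**Lemma IV.1.** *Let an averaged input be safe for $K$, and let $\operatorname{dist}(\ell_0,\mathcal C(0))>d$. For every $\varepsilon>0$ there is a leader path from $\ell_0$ that keeps clearance $d$ from $K$, and for which the states of (1) and (8) differ by less than $\varepsilon$ on $[0,T]$, for all initial states in $K$.*

*Proof.* Choose $d<d_1<d_2$ such that $\ell_0$ and the posts are at distance at least $d_2$ from the corresponding hulls. For small $h>0$, add a fixed post $q_0$ at distance at least $1/h$ from every $\mathcal C(t)$, with weight $\theta_0=1-\theta_1-\theta_2$.

Partition $[0,T]$ into intervals of length at most $h$, including all discontinuities of the input among the endpoints. On the interval starting at $t_j$, let the leader rest at each $q_i(t_j+)$ in turn, for the fraction $\theta_i(t_j+)$ of that interval.

The map $t\mapsto\mathcal C(t)$ is Lipschitz in the Hausdorff metric. For small $h$, the leader is therefore always farther than $d_1$ from $\mathcal C(t)$. This includes both ends of each jump and of an initial jump from $\ell_0$. The points farther than $d_1$ from a compact convex planar set form a connected open set. We can thus replace each jump by a polygonal run in this set, with the hull frozen at the jump time. Make these runs disjoint in time, with total duration at most $h$. The resulting path is piecewise linear and satisfies $\operatorname{dist}(\ell(t),\mathcal C(t))\ge d_1-O(h)$.

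For a solution $\bar x$ of (8), put

$$R(t)=\int_0^t\Big[F(\bar x-\ell)-\sum_{i=1}^2\theta_iF(\bar x-q_i)\Big]ds.$$

The solutions $\bar x$ are uniformly Lipschitz, $F$ is bounded and Lipschitz, and $f(1/h)\to0$. Comparing Riemann sums shows that $R\to0$ as $h\to0$, uniformly in $t$ and over $K$. If $x$ solves (1) with the same initial state, then $w=x-\bar x$ satisfies

$$\dot w+kw=R(t)+\int_0^t[F(x-\ell)-F(\bar x-\ell)]\,ds.$$

Gronwall's inequality gives $\|w\|+\|\dot w\|\le C\sup\|R\|$, with $C$ independent of $h$. Both conclusions follow for small $h$. ∎

Next we consider the linear system

$$\ddot z+k\dot z=DF(\rho_\sigma e_\sigma)\,z,\qquad \sigma(t)\in\{1,2\}.\tag{9}$$

A *cycle* consists of mode $\sigma=1$ for a time $\tau_1$, followed by mode $\sigma=2$ for a time $\tau_2$. Its length is $\tau=\tau_1+\tau_2$.

**Lemma IV.2.** *If (3) holds, there exist $\rho_1,\rho_2>d$ and $\tau_1,\tau_2>0$ such that (9) is exponentially stable under repeated cycles, and*

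$$g(r)\ge g(\rho_1)\qquad\text{for all } r\ge\rho_1.\tag{10}$$

*Proof.* In the variables $(y,\dot y+cy)$, the scalar equation $\ddot y+k\dot y=qy$ has matrix $-cI+B(q)$, where

$$B(q)=\begin{bmatrix}0&1\\c^2+q&0\end{bmatrix}.$$

The two coordinates in (9) decouple. Their monodromy matrices are

$$P_1=e^{-c\tau}e^{\tau_2B(a(\rho_2))}e^{\tau_1B(f'(\rho_1))},\qquad P_2=e^{-c\tau}e^{\tau_2B(f'(\rho_2))}e^{\tau_1B(a(\rho_1))}.$$

We must make both spectral radii less than one.

Suppose first that $c^2+f'\ge0$ on $(d,\infty)$. Then (10) holds for any $\rho_1>d$. Take $\rho_1=\rho_2=r$, with $r$ as in (3), and take $\tau_1=\tau_2=s$. For fixed $q\ge-c^2$ we have $\|e^{sB(q)}\|\le C(1+s)e^{s\sqrt{c^2+q}}$. Hence

$$\|P_j\|\le C'(1+s)^2\exp\Big(s\big[\sqrt{c^2+f'(r)}+\sqrt{c^2+a(r)}-k\big]\Big),$$

which is less than one for large $s$.

Otherwise, choose $\rho_2>d$ with $c^2+f'(\rho_2)=-\nu^2$ and $\nu>0$. Since $g'(\rho_2)<0$ and $g(r)\to\infty$, the minimum of $g$ on $[\rho_2,\infty)$ is attained at an interior point $\rho_1$. Then (10) holds and $f'(\rho_1)=-c^2$. The matrix $B(f'(\rho_1))$ is nilpotent, so

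$$\|P_1\|\le C(1+\tau_1)e^{-c\tau_1}\qquad\text{for all }\tau_2\in[0,\pi/\nu].$$

Fix $\tau_1$ so that this bound is less than one.

The matrix $e^{\tau_2B(f'(\rho_2))}$ equals $I$ at $\tau_2=0$ and $-I$ at $\tau_2=\pi/\nu$. The matrix $e^{\tau_1B(a(\rho_1))}$ has positive trace. Thus $\operatorname{tr}P_2=0$ for some $\tau_2\in(0,\pi/\nu)$. Since $\det P_2=e^{-2c\tau}$, the eigenvalues of $P_2$ are then $\pm ie^{-c\tau}$. ∎

When (3) holds, we fix these parameters and a number $\varepsilon_0$ with $0<\varepsilon_0<\min\{\rho_1,\rho_2\}-d$. Write $Z=(z,\dot z)$. Suppose that we add to (9) a time-dependent term bounded by $C\|z\|^2$ for $\|z\|<\varepsilon_0$. Variation of constants and Gronwall's inequality give an open ball $U$ about $0\in\mathbb R^4$ and constants $C_0\ge1$, $\lambda_0>0$ such that, under repeated cycles,

$$\|Z(t)\|\le C_0e^{-\lambda_0t}\|Z(0)\|<\varepsilon_0\qquad\text{for } Z(0)\in U,\ t\ge0.\tag{11}$$

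These constants and $U$ depend on the added term only through $C$.

The next lemma provides the first stage of the construction. It makes the flock as thin as we wish, at the cost of making it long. It does not require (3).

**Lemma IV.3.** *For every flock $K$ and every $\delta>0$, there is a safe averaged input at whose final time all followers satisfy $|x_2|\le\delta$ and $\|\dot x\|\le\delta$.*

*Proof.* Choose $L_0>\delta$ such that $x(0)+\dot x(0)/k\in[-L_0,L_0]^2$ on $K$. For large $r$, define

$$W(y)=F(y+re_2)+F(y-re_2).$$

We first study the equation $dy/ds=W(y)$ in the box $|y_1|\le r^{3/4}$, $|y_2|\le L_0$. Put $r_\pm=\|y\pm re_2\|$ and $\lambda(y)=a(r_+)+a(r_-)$. Then

$$W_1=\lambda y_1,\qquad W_2=\lambda y_2-r\,[a(r_-)-a(r_+)].$$

For $y_2\ge0$ and large $r$, we have

$$\frac{a(r_+)}{a(r_-)}\le\Big(\frac{r_-}{r_+}\Big)^{1+b},\qquad \log\frac{r_+}{r_-}=\operatorname{artanh}\frac{2ry_2}{r^2+\|y\|^2}\ge\frac{2ry_2}{r^2+\|y\|^2}.$$

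Consequently, uniformly in the box as $r\to\infty$,

$$\frac{r\,[a(r_-)-a(r_+)]}{\lambda}\ \ge\ r\tanh\frac{(1+b)ry_2}{r^2+\|y\|^2}=(1+b+o(1))\,y_2.$$

Since $W_2$ is odd in $y_2$, it follows that $y_2W_2\le-\frac b2\lambda y_2^2$ for large $r$. Take a solution starting in $[-L_0,L_0]^2$, and let $\Lambda(s)=\int_0^s\lambda(y(s'))\,ds'$. While it stays in the box,

$$y_1(s)=y_1(0)e^{\Lambda(s)},\qquad |y_2(s)|\le L_0e^{-b\Lambda(s)/2}.$$

Define $\Lambda_0$ by $L_0e^{-b\Lambda_0/2}=\delta/2$, and set

$$L_1=L_0e^{\Lambda_0},\qquad a_0=a\Big(\sqrt{r^2+L_1^2}\Big),\qquad s_1=\Lambda_0/a_0.$$

Whenever $y_1^2\ge L_1^2+2rL_0$, both $r_\pm^2$ are at least $r^2+L_1^2$, so $\lambda\le2a_0$. Hence, for $s\le s_1$,

$$|y_1(s)|\le e^{2\Lambda_0}\sqrt{L_1^2+2rL_0}=O(\sqrt r).$$

For large $r$, the solution therefore stays in the box up to time $s_1$.

As long as $\Lambda\le\Lambda_0$, we have $|y_1|\le L_1$. The smaller of $r_\pm^2$ is then at most $r^2+L_1^2$, so $\lambda\ge a_0$. This forces $\Lambda(s_1)\ge\Lambda_0$, and thus $|y_2(s_1)|\le\delta/2$.

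Now fix such an $r>2d$. Use the posts $\pm re_2$, each with a small weight $\theta$, until time $ks_1/\theta$. In the time variable $s=\theta t/k$, the point $Y=x+\dot x/k$ satisfies

$$\frac{dY}{ds}=W(Y-\dot x/k),\qquad \|\dot x(t)\|\le e^{-kt}\|\dot x(0)\|+\frac{2\theta f(d)}k.$$

The second estimate gives $\int_0^{s_1}\|\dot x\|\,ds=O(\theta)$. By Gronwall's inequality, $Y$ differs from the corresponding solution $y$ by $O(\theta)$, uniformly over $K$. The final velocities also tend to zero uniformly as $\theta\to0$. This gives the required bounds for small $\theta$.

Finally, for small $\theta$ all positions stay within a distance of the box that is bounded independently of $r$. If $r$ was chosen large enough, they lie in the disc of radius $r/2$ about the origin. The input is then safe. ∎

For the second stage, we introduce a reference point $p(t)$ and use two modes.

- In mode 1, all the weight is placed at $p-\rho_1e_1$, and $\ddot p+k\dot p=f(\rho_1)e_1$.
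- In mode 2, the posts are $p\pm\rho_2e_2$ with weights $1/2$, and $\ddot p+k\dot p=0$.

The relative position $z=x-p=(\xi,\eta)$ then satisfies

$$\ddot z+k\dot z=G_\sigma(z),\tag{12}$$

where

$$G_1(z)=F(z+\rho_1e_1)-f(\rho_1)e_1,\qquad G_2(z)=\tfrac12\big[F(z+\rho_2e_2)+F(z-\rho_2e_2)\big].$$

The origin is an equilibrium of (12) with linearization (9), so (11) applies.

Let $\mathcal N$ be the open $\varepsilon_0$-neighborhood of the half-line $\{\xi\ge0,\ \eta=0\}$. This set is convex, and the posts are at distance at least $\min\{\rho_1,\rho_2\}-\varepsilon_0>d$ from $p+\mathcal N$. The input is therefore safe as long as all relative positions lie in $\mathcal N$.

The essential feature of the next result is that the width $\delta_0$ does not depend on the length of the flock.

**Proposition IV.4.** *If (3) holds, there exist a periodic signal $\sigma$ and constants $L,\delta_0>0$ with the following property. Every solution of (12) with*

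$$\xi(0)\ge L,\qquad |\eta(0)|\le\delta_0,\qquad \|\dot z(0)\|\le\delta_0$$

*satisfies $z(t)\in\mathcal N$ for all $t\ge0$, and $Z(t)\to0$. The convergence is uniform on compact sets of such initial states.*

*Proof.* We first derive estimates that hold for a whole class of signals, and then choose one of them.

*Step 1: Drift toward the trap.* Call a signal *admissible* if it is a concatenation of cycles and additional intervals of mode 1. In any interval of length $t$, such a signal spends at least $\tau_1t/\tau-\tau$ in mode 1. Set

$$V=\frac{2f(d)}k,\qquad \mu=\frac{f(\rho_1)\tau_1}{2k\tau},\qquad C_1=\frac{2V+f(\rho_1)\tau}{k}.$$

Choose $L>\max\{d,V/c\}$ with $f(L)\le k\mu$. Since $\|G_\sigma\|\le kV$, the inequality $|\dot\xi|\le V$ is preserved. We consider only solutions that satisfy it.

When $\xi\ge L$, every post is at distance at least $L$ from the follower. Hence

$$\frac d{dt}(\dot\xi+k\xi)\le k\mu-f(\rho_1)\mathbf 1_{\{\sigma=1\}}.$$

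If $\xi\ge L$ on $[t_1,t_2]$, integration gives

$$\xi(t_2)\le\xi(t_1)+C_1-\mu(t_2-t_1).\tag{13}$$

The constants are the same for all admissible signals.

*Step 2: Motion on the axis.* By symmetry, the set $\eta=\dot\eta=0$ is invariant. On this set, write $G_\sigma(\xi,0)=h_\sigma(\xi)e_1$ and $\zeta=\dot\xi+c\xi$. Then

$$\dot\xi=-c\xi+\zeta,\qquad \dot\zeta=-c\zeta+c^2\xi+h_\sigma(\xi).$$

For $\xi\ge0$ we have $h_2(\xi)\ge0$. By (10), we also have $c^2\xi+h_1(\xi)=g(\rho_1+\xi)-g(\rho_1)\ge0$. Thus neither vector field points out of the quadrant $\xi,\zeta\ge0$, and the set

$$\mathcal A=\{\eta=\dot\eta=0,\ \xi\ge0,\ \dot\xi+c\xi\ge0,\ |\dot\xi|\le V\}$$

is forward invariant in both modes.

By (13), under any admissible signal a solution in $\mathcal A$ reaches $\{\xi\le L\}$. Applying (13) to each later excursion above $L$ shows that it then remains in the compact set

$$\mathcal D=\mathcal A\cap\{\xi\le L+C_1\}.$$

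In mode 1, the energy

$$\tfrac12\dot\xi^2+\int_0^\xi\big[f(\rho_1)-f(\rho_1+s)\big]ds$$

is positive definite and proper on $\mathcal A$, and its derivative is $-k\dot\xi^2$. The origin is the only equilibrium in $\mathcal A$. By LaSalle's principle [14], the energy decreases to zero if mode 1 is held forever. By Dini's theorem, this convergence is uniform on $\mathcal D$. Hence there is $\tau_3>0$ such that mode 1, applied for time $\tau_3$, maps $\mathcal D$ into $U$.

*Step 3: Choice of the signal.* Let one period of $\sigma$ consist of $n$ cycles, followed by mode 1 for time $\tau_3$. This signal is admissible for every $n$. During the last block, $\|Z\|$ grows by at most a factor $C_2$ that is independent of $n$, because $G_1$ is Lipschitz and $G_1(0)=0$.

Choose $n$ with $C_2C_0e^{-\lambda_0n\tau}\le1/2$. By (11), a solution that is in $U$ at the start of a period keeps $\|z\|<\varepsilon_0$, and its norm is at least halved in each period.

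Let $\mathcal B$ be the set of initial pairs $(t_0,Z_0)$ whose solution keeps $z\in\mathcal N$ until it lies in $U$ at the start of some later period. This set is periodic in $t_0$, and it is open by continuous dependence. Solutions from $\mathcal B$ keep $z\in\mathcal N$ forever and converge to zero, uniformly on compact subsets of $\mathcal B$.

By Step 2, every solution in $\mathcal A$ eventually begins a last block in $\mathcal D$, and so ends that block in $U$. Thus $\mathbb R\times\mathcal A\subset\mathcal B$.

Define the transverse size of a state by

$$E=|\dot\eta|+|\dot\eta+k\eta|\ \ge\ k|\eta|.$$

Since $cL>V$, the compact segment $\{\xi=L,\ |\dot\xi|\le V,\ E=0\}$ lies in $\mathcal A$. By openness and periodicity, there is $\delta_1\in(0,k\varepsilon_0)$ such that

$$\mathbb R\times\{\xi=L,\ |\dot\xi|\le V,\ E\le\delta_1\}\subset\mathcal B.\tag{14}$$

*Step 4: Transverse growth during the approach.* Suppose that $\xi\ge L$ and $|\eta|\le\varepsilon_0$. The second component of $G_\sigma$ vanishes at $\eta=0$. Its derivative in $\eta$ is an average of terms

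$$a(\|y\|)\frac{y_1^2}{\|y\|^2}+f'(\|y\|)\frac{y_2^2}{\|y\|^2},\qquad y_1\ge\xi,\quad |y_2|\le\rho_2+\varepsilon_0.$$

That component is therefore at most $m(\xi)|\eta|$ in absolute value, where

$$m(\xi)=a(\xi)+(\rho_2+\varepsilon_0)^2\,\xi^{-2}\sup_{r\ge d}|f'(r)|.$$

The function $m$ is decreasing and integrable on $[L,\infty)$. From (12), almost everywhere,

$$\dot E\le2m(\xi)|\eta|\le\frac2k\,m(\xi)E.$$

Assume that $\xi\ge L$ and $|\eta|\le\varepsilon_0$ on $[0,t_2]$. Applying (13) on $[t,t_2]$ gives

$$\xi(t)\ge\max\{L,\ L-C_1+\mu(t_2-t)\}.$$

Hence

$$\int_0^{t_2}m(\xi(t))\,dt\ \le\ I_0:=\frac1\mu\Big(C_1m(L)+\int_L^\infty m(s)\,ds\Big).$$

It follows that $E\le e^{2I_0/k}E(0)$ on $[0,t_2]$, however large $\xi(0)$ is.

Set $\delta_0=\min\{V,\ \delta_1e^{-2I_0/k}/(2+k)\}$. For the initial states in the statement, $E(0)\le(2+k)\delta_0$. By continuation, $E\le\delta_1$ and $|\eta|<\varepsilon_0$ until $\xi$ first equals $L$. By (13) this happens in finite time, and (14) completes the proof. ∎

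In the third stage, we use opposite posts with unequal weights. Because $DF$ is even, this changes the net force on a small cluster without changing its linearized relative dynamics.

**Lemma IV.5.** *Suppose that (3) holds. Let $\gamma:[0,1]\to\mathbb R^2$ be continuous and let $\varepsilon>0$. There is $\delta>0$ with the following property. If a flock $K$ lies within distance $\delta$ of some state $(p_0,v_0)$, there are $T_0,T_1>0$ such that, for every $T\ge T_1$, some safe averaged input on $[0,T_0+T]$ gives*

$$\|x(T_0+t)-\gamma(t/T)\|<\varepsilon,\qquad \|\dot x(T_0+t)\|<\varepsilon\tag{15}$$

*for all $t\in[0,T]$ and all initial states in $K$.*

*Proof.* We use repeated cycles. In mode $j$, place the weight $(1+\chi)/2$ at $p-\rho_je_j$ and the weight $(1-\chi)/2$ at $p+\rho_je_j$. Here $\chi(t)\in[-1,1]$ is piecewise constant, and

$$\ddot p+k\dot p=\chi f(\rho_j)e_j,\qquad (p(0),\dot p(0))=(p_0,v_0).$$

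The relative position $z=x-p$ satisfies (9) with a remainder $O(\|z\|^2)$ that is uniform in $\chi$. By (11), there is $\delta>0$, independent of $\chi$ and of $(p_0,v_0)$, for which $\|Z(t)\|<\min\{\varepsilon_0,\varepsilon/2\}$ at all times. The input is therefore safe, and it remains to steer $p$.

Put $Y=p+\dot p/k$, and let $h>0$ be small. Given a vector $\Delta$ with $\|\Delta\|\le h$, choose $\chi=k\Delta_j/(\tau_jf(\rho_j))$ in mode $j$. Over one cycle, this moves $Y$ by exactly $\Delta$ and keeps it within $h$ of its starting point. Along any sequence of such cycles,

$$\|\dot p(t)\|\le e^{-kt}\|v_0\|+\frac h{\min\{\tau_1,\tau_2\}}.$$

Move $Y$ to $\gamma(0)$ in finitely many cycles. Then wait, using $\Delta=0$, until a multiple $T_0$ of $\tau$ at which $e^{-kT_0}\|v_0\|\le h$.

Choose $T_1$ such that $\gamma$ varies by at most $h$ on intervals of length $\tau/T_1$. For $T\ge T_1$ we can then arrange

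$$Y(T_0+n\tau)=\gamma(\min\{n\tau/T,1\}),\qquad n=0,1,2,\dots$$

On $[0,T]$, both $\|p(T_0+t)-\gamma(t/T)\|$ and $\|\dot p(T_0+t)\|$ are at most $Ch$, where $C$ depends only on $k,\tau_1,\tau_2$. Taking $Ch<\varepsilon/2$ proves (15). ∎

We can now state and prove the main result.

**Theorem IV.6.** *Under Assumption II.2, the following statements about system (1) are equivalent.*

1. *Condition (3) holds.*
2. *Some flock $\Omega\times\{v_0\}$, with $\Omega$ of positive area, is $d$-gatherable.*
3. *Every flock is $d$-gatherable.*
4. *Let $K$ be any flock, and let $\ell_0$ be farther than $d$ from the convex hull of its initial positions. For every continuous $\gamma:[0,1]\to\mathbb R^2$ and every $\varepsilon>0$, there are $T_0,T_1>0$ with the following property. For each $T\ge T_1$, some leader path from $\ell_0$ keeps clearance $d$ from $K$ on $[0,T_0+T]$, makes every follower satisfy (15), and satisfies $\|\ell(T_0+t)-\gamma(t/T)\|>d$ for $t\in[0,T]$.*

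*Proof.* The implications $4\Rightarrow3\Rightarrow2$ are immediate, and $2\Rightarrow1$ follows from Proposition III.1.

Assume statement 1. Choose $d'>d$ so close to $d$ that (3) and the hypothesis on $\ell_0$ hold with $d'$ in place of $d$. We may assume $\varepsilon<d'-d$. We apply the results of this section with clearance $d'$. Take $L$ and $\delta_0$ from Proposition IV.4, and take $\delta$ from Lemma IV.5 with tolerance $\varepsilon/2$.

First, use Lemma IV.3 to obtain $|x_2|\le\delta_0$ and $\|\dot x\|\le\delta_0$ for all followers. The resulting set of states is compact. We can therefore place $p$ at rest on the first coordinate axis, at least $L$ to the left of every follower.

Next, apply the input of Proposition IV.4. After a finite time, all states are within $\delta$ of $(p,\dot p)$. From then on, apply the input of Lemma IV.5.

The concatenated averaged input is safe. It gives (15) with tolerance $\varepsilon/2$, where $T_0$ now includes the first two stages. Lemma IV.1 converts it into a leader path from $\ell_0$ that keeps clearance $d'$ and gives (15) with tolerance $\varepsilon$. Finally, $\|\ell(T_0+t)-\gamma(t/T)\|>d'-\varepsilon>d$. ∎

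For $\varepsilon<d$, statement 4 gives both requirements of $R$-confinement in [1], with $R=d$, from time $T_0$ onward. It does so for any number of followers with any bounded initial positions and velocities. Conversely, every flock with nonempty interior contains a product of the kind in statement 2. No such flock is gatherable when (3) fails.

**Corollary IV.7.** *Let $f$ be the power law (2), with any $\alpha>0$. If*

$$A>\kappa(\alpha)\,k^2d^{2\alpha},$$

*then all four statements of Theorem IV.6 hold. Otherwise, including the case of equality, all four fail, and (5) holds with $\bar a=Ad^{-2\alpha}$.*

*Proof.* By the Appendix, the inequality is equivalent to (3). It can hold only when $\alpha>1/2$, in which case Assumption II.2 is satisfied. Apply Theorem IV.6 when it holds and Proposition III.1 when it fails. ∎

**Remark IV.8.** The analysis also settles the case of $M$ leaders whose forces add, each of which keeps clearance $d$. Under Assumption II.2, or for any law (2), statements 2 and 3 are then each equivalent to condition (3) for the law $Mf$.

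For sufficiency, let all the leaders follow the path constructed for $Mf$. By continuous dependence, small distinct constant offsets can be added to keep them apart.

For necessity, suppose that (3) fails for $Mf$. The total force is the average of the forces $MF(x-\ell_j)$, and $Q$ is the average of the matrices $c^2I+M\,DF(x-\ell_j)$. The proof of Proposition III.1 uses only the monotonicity (6), the bounds on $Q$, and the inequality $\operatorname{tr}S+\operatorname{tr}(S^{-1}Q)\ge2k$. Each of these is preserved by averaging, so (5) holds with $M\bar a$ in place of $\bar a$.

Thus no formation of leaders has a better threshold than leaders that move together. For the law (2) with $\alpha>1/2$, the least number of leaders that can gather every flock is exactly

$$\Big\lfloor \frac{\kappa(\alpha)k^2d^{2\alpha}}{A}\Big\rfloor+1.$$

For $\alpha\le1/2$, no finite number suffices.

## V. Examples

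We illustrate Corollary IV.7 with two cases in which $A=k=1$. In both, the force has positive divergence. The origin of the averaged system for the circling leader of [1] is then unstable.

In Case 1, we take $\alpha=3/4$, so $\kappa=4/9$. One leader can gather every flock exactly when $d<(9/4)^{2/3}\approx1.72$. Near this threshold, the radial relative motion is overdamped, and the cycle in Lemma IV.2 consists of two long phases of equal duration. At $d=2$, a flock starting from rest always retains more than 64% of its initial area. At $d=4$, four leaders are necessary and sufficient.

In Case 2, we take $\alpha=3/5$, so $\kappa=5/4$. One leader can gather every flock exactly when $d<(4/5)^{5/6}\approx0.83$. Here only the first alternative in (3) can hold. The leader must come close enough to make the radial relative motion underdamped, and Lemma IV.2 tunes $\tau_2$ to that oscillation. At $d=1$, two leaders are necessary and sufficient. The change in (4) at $\alpha=2/3$ marks the transition between the mechanisms of these two cases.

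## VI. Conclusion

For the repulsion laws of Assumption II.2 and for all the power laws (2), we have determined exactly when a leader that keeps a prescribed clearance can gather and guide a planar flock of damped double integrators. The same condition governs arbitrarily small and arbitrarily large flocks with nonempty interior. When it fails, the obstruction is an area bound that holds for every leader motion that keeps the clearance.

Our construction uses high leader speeds, distant excursions and long times, and we have not estimated these costs. The corresponding threshold under a speed limit remains open. The problem in three dimensions also requires further ideas, since a distant leader may be able to flatten a flock only onto a plane.

## Appendix

Since $F(z)=a(r)z$ with $r=\|z\|$, and $ra'(r)=f'(r)-a(r)$, the Jacobian is

$$DF(z)=a(r)I+\big(f'(r)-a(r)\big)\frac{zz^T}{r^2}.$$

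This gives the eigenvalues stated in Section II and the derivative used in Step 4 of Proposition IV.4.

For the law (2), we have $a(r)=Ar^{-2\alpha}$ and $f'=-\beta a$, where $\beta=2\alpha-1$. Put $s=4a(r)/k^2$. Condition (3) holds at $r$ exactly when

$$\beta s>1\qquad\text{or}\qquad \varphi(s):=\sqrt{1-\beta s}+\sqrt{1+s}<2.$$

If $\beta\le0$, neither alternative is possible. If $\beta>0$, then $\varphi$ is strictly concave on $[0,1/\beta]$, with $\varphi(0)=2$ and $\varphi'(0)=(1-\beta)/2$. There are three cases.

- If $0<\beta\le1/3$, then $\varphi(1/\beta)=\sqrt{1+1/\beta}\ge2$. By concavity, $\varphi\ge2$ on the whole interval, and the condition is $s>1/\beta$.

- If $1/3<\beta<1$, put $s_0=4(1-\alpha)/\alpha^2$. Then
$$1-\beta s_0=\Big(\frac{3\alpha-2}{\alpha}\Big)^2,\qquad 1+s_0=\Big(\frac{2-\alpha}{\alpha}\Big)^2.$$
Hence $0<s_0<1/\beta$ and $\varphi(s_0)=2$. By strict concavity, the condition is $s>s_0$.

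- If $\beta\ge1$, then $\varphi<2$ on $(0,1/\beta]$, and the condition holds for every $s>0$.

In all cases, (3) holds at $r$ exactly when $a(r)>\kappa(\alpha)k^2$. Since $a$ is continuous and strictly decreasing, such an $r>d$ exists exactly when $Ad^{-2\alpha}>\kappa(\alpha)k^2$.
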